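\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\RM}{\mathcal{R}_m}
\newcommand{\DG}{\mathcal{F}_{m,r}}
\newcommand{\bx}{\mathbf{x}}

\title{The Restricted Isometry Limit of\\ Second Order Reed Muller Sensing Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine the largest restricted isometry order of an $N\times\rho N$ matrix, $N=2^m$, whose columns are second order Reed Muller sequences. For a fixed isometry constant and redundancy $2\le\rho\le 2^{m^2/50}$ it is $\Theta\big(N\,2^{-\sqrt{2\log_2\rho}}\big)$. No choice of columns does better, and a random choice attains this order. At polynomial redundancy these matrices therefore fall short of Gaussian matrices by more than any power of $\log N$. For fixed $r$ and odd $m$, columns of the Delsarte-Goethals frame $DG(m,r)$ can be chosen to reach order $\Omega(N\rho^{-1/(r+1)})$, and no smaller exponent is valid for all odd $m$. This rests on a moment inequality of order $2r+4$ for the frame, with a constant independent of $m$. The Delsarte-Goethals sieves with $r\ge1$ and all $N$ rows have order less than $3N^{3/4}$.
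\end{abstract}

\section{Introduction}

Compressed sensing recovers a $k$-sparse vector $\alpha$ from measurements $\Phi\alpha$, where $\Phi$ has $N$ rows and $\rho N$ columns. The usual route to a guarantee for every $\alpha$ is the Restricted Isometry Property (RIP) of order $k$, which asks that any $k$ columns be nearly orthonormal \cite{CT}. Gaussian matrices of redundancy $\rho\ge2$ have this property with $k$ proportional to $N/\log\rho$ \cite{BDDW}.

Second order Reed Muller sequences were proposed as a structured substitute in \cite{HCS}. Calderbank and Jafarpour \cite{CJ} studied two families of such matrices, the Delsarte-Goethals (DG) frames and the DG sieves obtained from them by discarding columns. They derived LASSO guarantees for random supports and signs, and observed that random submatrices are conditioned much like Gaussian ones. Further average case results appear in \cite{CHJ,BMW}. In the worst case, coherence certifies only $k=O(\sqrt N)$. For other structured frames, a careful selection of columns is known to pass $\sqrt N$ \cite{BDFKK,KM}. It is natural to ask whether a better selection of Reed Muller columns could extend the resemblance to Gaussian matrices from most supports to all supports.

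In this paper we show that it cannot, and we find how close it can come. For a fixed isometry constant and $2\le\rho\le2^{m^2/50}$, where $N=2^m$, the best possible order is
\[
\Theta\Big(N\,2^{-\sqrt{2\log_2\rho}}\Big).
\]
Section~\ref{sec:bg} fixes notation. Section~\ref{sec:limits} proves the upper bound, shows that no preconditioning of a tight frame avoids it, and gives stronger bounds for DG frames and sieves. The obstruction is that many columns must agree on a small subspace. Subspaces also underlie the lower bound for subsampled Hadamard matrices in \cite{BLLMR}, and polynomials that vanish on a subcube serve as an extremal example for a learning problem in \cite{Mem}. Table~\ref{tab} lists the consequences for $N^2$ columns, the shape used in the experiments of \cite{CJ}.

Section~\ref{sec:moments} bounds the moments of the inner product of a fixed vector with a random column. For the set of all Reed Muller sequences, our bound is a variant of the description of stabilizer moments through self-dual codes by Gross, Nezami and Walter \cite{GNW}. For DG codes with $r\ge1$ the dual distance is $8$ regardless of $r$ \cite{HKCSS}, so the classical argument controls only six moments. We prove that the $DG(m,r)$ frame has $2r+4$ bounded moments, which is the most that its size allows.

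Section~\ref{sec:constr} turns these bounds into matrices. The closest earlier result is that of Gu\'edon, Litvak, Pajor and Tomczak-Jaegermann \cite{GLPT}. For independent real columns with concentrated norms and $q>4$ bounded moments, they obtain RIP of order $N\rho^{-4/(q-4)}$ up to logarithms. Their formula gives nothing for the Kerdock frame $DG(m,0)$, and gives $N\rho^{-2}$ from six moments. With the stabilizer moments it gives at best $N2^{-2\sqrt{2\log_2\rho}}$. We obtain $N\rho^{-1/(r+1)}$ for each fixed $r\ge0$, and the exact order above for general Reed Muller columns. The probabilistic step, proved in the Appendix, adapts the method of Tikhomirov \cite{Tik}. Our constructions are random, not explicit.

\begin{table}[ht]
\renewcommand{\arraystretch}{1.3}
\caption{RIP order of $N\times N^2$ matrices for a fixed isometry constant, $N=2^m\to\infty$}
\label{tab}
\centering
\begin{tabular}{|l|c|}
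\hline
Matrix & Order\\ \hline\hline
$DG(m,0)$ frame & $\Theta(N^{1/2})$\\ \hline
$DG(m,1)$ sieve & less than $3N^{3/4}$\\ \hline
Any $N^2$ columns of the $DG(m,1)$ frame & less than $8N^{4/5}$\\ \hline
Best second order Reed Muller matrix & $\Theta(N2^{-\sqrt{2m}})$\\ \hline
Gaussian matrix & $\Theta(N/m)$\\ \hline
\end{tabular}
\end{table}

\section{Background and Notation}
\label{sec:bg}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\Phi^\dag$ for the conjugate transpose, and $\Phi_S$ for the submatrix with column set $S$. Put
\[
\delta_k(\Phi)=\max_{|S|\le k}\|\Phi_S^\dag\Phi_S-\mathrm I\|.
\]
Fix $\delta\in(0,1)$. The \emph{order} of $\Phi$ is the largest $k$ with $\delta_k(\Phi)\le\delta$. For a finite set $\D$ of unit vectors in $\mathbb C^N$, let $K_\delta(\D,\rho)$ be the largest order of a matrix formed from $\rho N$ distinct elements of $\D$. We always assume that $\rho\ge2$ and that $\rho N$ is an integer not exceeding $|\D|$. Then $1\le K_\delta(\D,\rho)\le N$. Throughout,
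\[
\sigma=\sqrt{2\log_2\rho}.
\]

\subsection{Reed Muller Sequences and Delsarte-Goethals Frames}
Rows are indexed by $x\in\F_2^m$. A binary symmetric $m\times m$ matrix $P$ and a vector $b\in\F_2^m$ determine
\[
\varphi_{P,b}(x)=N^{-1/2}\,\imath^{Q(x)},\qquad Q(x)=xPx^\top+2bx^\top \pmod 4 .
\]
Let $\RM$ be the set of these $2^{m(m+3)/2}$ vectors. With $x+y$ computed in $\F_2^m$, we have
\begin{equation}\label{eq:polar}
Q(x+y)=Q(x)+Q(y)+2xPy^\top\pmod 4 .
\end{equation}
If $Q'$ corresponds to $(P',b')$, then \eqref{eq:polar} gives
\[
\Big|\sum_x\imath^{Q(x)-Q'(x)}\Big|^2=\sum_z\imath^{Q(z)-Q'(z)}\sum_x(-1)^{z(P+P')x^\top},
\]
and hence
\begin{equation}\label{eq:ip}
|\varphi_{P,b}^\dag\varphi_{P',b'}|^2\le 2^{\dim\ker(P+P')}/N .
\end{equation}

Whenever DG sets are mentioned, $m$ is odd and $0\le r\le(m-1)/2$. As in \cite{CJ}, identify $\F_2^m$ with the field $F=\F_{2^m}$ through a basis $1,\xi,\dots,\xi^{m-1}$, where $\xi$ is primitive. The set $DG(m,r)$ consists of the matrices of the bilinear forms
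\begin{equation}\label{eq:form}
B(x,y)=\Tr\Big[a_0xy+\sum_{t=1}^r a_t\big(xy^{2^t}+x^{2^t}y\big)\Big],\qquad a_0,\dots,a_r\in F .
\end{equation}
It is a binary vector space of size $N^{r+1}$ whose nonzero elements have rank at least $m-2r$ \cite{CJ,HKCSS}. The \emph{DG frame} $\DG$ consists of the $N^{r+2}$ vectors $\varphi_{P,b}$ with $P\in DG(m,r)$. The \emph{DG sieve} consists of those with $b=0$. By \eqref{eq:ip}, distinct vectors of $\DG$ have inner product at most $2^r/\sqrt N$ in modulus. Gershgorin's theorem then gives
\begin{equation}\label{eq:gersh}
K_\delta(\DG,\rho)\ge\delta\,2^{-r}\sqrt N .
\end{equation}

\subsection{Standard Facts}
\begin{itemize}
\item[(F1)] If $X$ is a sum of independent $[0,1]$-valued variables, then $\Pr[X\ge2\E X+t]\le e^{-t}$. This follows from $\E e^X\le e^{2\E X}$.
\item[(F2)] (Bernstein's inequality \cite{BLM}.) The mean of $\ell$ independent centered real variables, each bounded by $M$ in modulus and of variance at most $s^2$, exceeds $t$ in modulus with probability at most $2\exp\big(-\ell t^2/(2s^2+2Mt/3)\big)$.
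\item[(F3)] (B\'ezout's theorem \cite{Ful}.) Over any field, $p$ polynomials in $p$ variables of degrees at most $d_1,\dots,d_p$ have at most $d_1\cdots d_p$ common zeros at which the Jacobian matrix is nonsingular.
\item[(F4)] Every binary self-orthogonal code of length $2p$ lies in a self-dual code. The number of binary self-dual codes of length $2p$ is $A_p=\prod_{j=1}^{p-1}(2^j+1)\le3\cdot2^{p(p-1)/2}$ \cite[Ch.~19]{MS}.
\item[(F5)] The space $\F_2^z$ has at most $4\cdot2^{g(z-g)}$ subspaces of dimension $g$.
\end{itemize}

\section{Limits on Reed Muller Sensing}
\label{sec:limits}

\subsection{Arbitrary Second Order Reed Muller Matrices}

\begin{lemma}\label{lem:agree}
Let $W$ be an $s$-dimensional subspace of $\F_2^m$, and let $\Phi$ have columns in $\RM$. If $2N/2^s$ of the columns agree on $W$, then the order of $\Phi$ is less than $2N/2^s$. Consequently, if the vectors of $\D\subseteq\RM$ have at most $D$ different restrictions to $W$ and $\rho\ge2^{1-s}D$, then $K_\delta(\D,\rho)<2N/2^s$.
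\end{lemma}
\begin{IEEEproof}
Let $S$ be the set of agreeing columns. Extend their common restriction by zero and normalize it to a unit vector $u$. Then $|\varphi^\dag u|^2=2^s/N$ for $\varphi\in S$. So $\|\Phi_S^\dag u\|^2=2$ and $\delta_{|S|}\ge1$. The second statement follows from the pigeonhole principle.
\end{IEEEproof}

\begin{theorem}\label{thm:RMupper}
$K_\delta(\RM,\rho)<8N2^{-\sigma}$.
\end{theorem}
\begin{IEEEproof}
This is trivial if $\sigma<2$. Otherwise put $s=\lfloor\sigma\rfloor-1$. Since $\rho\le2^{m(m+1)/2}$, we have $s\le m$. Let $W$ be spanned by the first $s$ coordinate vectors. There are $D=2^{s(s+3)/2}$ restrictions to $W$, and
\begin{equation}\label{eq:count}
2^{-s}D=2^{s(s+1)/2}\le2^{\sigma(\sigma-1)/2}=2^{-\sigma/2}\rho\le\rho/2 .
\end{equation}
Apply Lemma~\ref{lem:agree} and use $s>\sigma-2$.
\end{IEEEproof}

In \cite{CJ} rows are deleted with the aim of producing a tight frame. The next result shows that a tight frame obtained in this way obeys the same bound up to a constant, even after arbitrary linear processing of the measurements.

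\begin{prop}\label{prop:precond}
Let $\Phi$ be obtained from $\rho N$ distinct columns in $\RM$ by deleting some rows (possibly none), and suppose that the remaining rows are orthogonal. If $M$ is any matrix and $\delta_k(M\Phi)\le\delta$, then $k\le8\gamma^{-2}N2^{-\sigma}$, where $\gamma=\frac{1-\delta}{1+\delta}$.
\end{prop}
\begin{IEEEproof}
Since $k\le N$, we may assume $2^\sigma>4\gamma^{-2}$. Take $s,W,D$ as in the preceding proof, and fix a coset $y+W$. By \eqref{eq:polar}, the function $z\mapsto\varphi(y+z)/\varphi(y)$ on $W$ takes at most $D$ forms as the column $\varphi$ varies. So the columns can be split into at most $D+\rho N/k$ blocks of size at most $k$, with the same function throughout each block.

To each block attach the unit vector supported on it with entries proportional to $\overline{\varphi(y)}$. These vectors are orthonormal and $k$-sparse. Let $\Pi_y$ be the orthogonal projection onto their span. This span contains the columns of $\Phi^\dag$ indexed by $y+W$. The columns of $\Phi^\dag$ are orthogonal, so the sum of the $\Pi_y$ over the $N2^{-s}$ cosets dominates the projection onto the range of $\Phi^\dag$. With $\Psi=M\Phi$ we obtain
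\[
(1-\delta)\rho N\le\operatorname{tr}(\Psi\Psi^\dag)\le\sum_y\operatorname{tr}(\Psi\Pi_y\Psi^\dag)\le(1+\delta)N2^{-s}\Big(D+\frac{\rho N}{k}\Big).
\]
By \eqref{eq:count}, $\gamma\le2^{-\sigma/2}+N2^{-s}/k$. The first term on the right is less than $\gamma/2$, so $k\le2\gamma^{-1}N2^{-s}\le8\gamma^{-1}N2^{-\sigma}$.
\end{IEEEproof}

\subsection{Delsarte-Goethals Frames and Sieves}
The field structure reduces the number of restrictions, and the loss becomes a power of the redundancy.

\begin{theorem}\label{thm:DGupper}
\begin{enumerate}
\item[(a)] $K_\delta(\DG,\rho)<8N\rho^{-1/(2^{r+1}+r)}$.
\item[(b)] If $d$ is a proper divisor of $m$ and $\rho=2^{(r+1)d+1}$, then $K_\delta(\DG,\rho)<4N\rho^{-1/(r+1)}$.
\item[(c)] If $r\ge1$, the $DG(m,r)$ sieve with all $N$ rows has order less than $3N^{3/4}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
For an $s$-dimensional subspace $W$, let $W_t$ be the binary span of $\{xy^{2^t}:x,y\in W\}$. The restriction of \eqref{eq:form} to $W$ is determined by the functionals $\Tr(a_t\,\cdot)$ on the spaces $W_t$. By \eqref{eq:polar}, two functions $Q$ with the same bilinear form on $W$ differ there by one of the $2^s$ homomorphisms $W\to\mathbb Z_4$. In Lemma~\ref{lem:agree} we may therefore take
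\[
\log_2D=s+\sum_{t=0}^r\dim W_t .
\]

(a) Put $\kappa=\sum_{t=0}^r(2^t+1)=2^{r+1}+r$ and $s=\lfloor(\log_2\rho-1)/\kappa\rfloor\le m$. Then $2^{-s}\le4\rho^{-1/\kappa}$, and the case $s=0$ is trivial. For $s\ge1$ let $W$ be spanned by $1,\xi,\dots,\xi^{s-1}$. Counting powers of $\xi$ gives
\begin{equation}\label{eq:Wt}
\dim W_t\le(2^t+1)(s-1)+1 .
\end{equation}
Hence $2^{1-s}D\le2^{\kappa s+1}\le\rho$, and Lemma~\ref{lem:agree} applies.

(b) Let $W$ be the subfield of size $2^d$. Then $W_t=W$, so $D=2^{(r+2)d}$ and $2^{1-d}D=\rho$. The order is less than $2N2^{-d}\le4N\rho^{-1/(r+1)}$.

(c) Let $W$ be spanned by $1,\dots,\xi^{s-1}$, where $s=\lfloor(m+2)/4\rfloor\ge(m-1)/4$. Set $a_t=0$ for $t\ge2$. By \eqref{eq:Wt}, at least $2^{2m-5s+3}\ge2N/2^s$ pairs $(a_0,a_1)$ give a matrix $P$ whose leading $s\times s$ block is zero. The corresponding columns $\varphi_{P,0}$ agree on $W$, and $2N/2^s<3N^{3/4}$.
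\end{IEEEproof}

\begin{remark}
All of these bounds come from the upper isometry inequality. They limit what can be deduced from the RIP. They do not assert that $\ell_1$ reconstruction fails at the same sparsity.
\end{remark}

\section{Moments of Delsarte-Goethals Frames}
\label{sec:moments}

Fix a unit vector $v\in\mathbb C^N$. For a set $Z$ of tuples $\bx=(x_1,\dots,x_{2p})$ with entries in $\F_2^m$, put
\[
\Sigma(Z)=\sum_{\bx\in Z}\prod_{j=1}^{2p}|v(x_j)| .
\]
The $l$th \emph{bit vector} of $\bx$ is the element of $\F_2^{2p}$ formed by the $l$th bits of $x_1,\dots,x_{2p}$. Let $Z_0$ be the set of tuples whose $m$ bit vectors span a self-orthogonal code.

\begin{lemma}\label{lem:info}
\begin{enumerate}
\item[(a)] Let $J$ be a set of $p$ positions. If the projections of $Z$ onto $J$ and onto its complement $J^c$ are both at most $b$-to-one, then $\Sigma(Z)\le b$.
\item[(b)] A self-dual code over any field has an information set whose complement is also an information set.
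\item[(c)] $\Sigma(Z_0)\le A_p$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) We have $\sum_{\bx\in Z}\prod_{j\in J}|v(x_j)|^2\le b$, and likewise for $J^c$. Apply the Cauchy-Schwarz inequality.

(b) After a permutation of positions the code has a generator matrix $[\mathrm I\,|\,H]$. Self-duality gives $HH^\top=-\mathrm I$, so $H$ is invertible.

(c) By (a) and (b), the tuples with all bit vectors in one given binary self-dual code contribute at most $1$. Now use (F4).
\end{IEEEproof}

\begin{theorem}\label{thm:moments}
Let $v\in\mathbb C^N$ be a unit vector.
\begin{enumerate}
\item[(a)] If $Y$ is uniform on $\RM$, then $\E|Y^\dag v|^{2p}\le A_pN^{-p}$ for every integer $p\ge1$.
\item[(b)] If $Y$ is uniform on $\DG$ and $p=r+2$, then $\E|Y^\dag v|^{2p}\le4^pA_pN^{-p}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Put $S(\bx)=\sum_{j\le p}Q(x_j)-\sum_{j>p}Q(x_j)$, where $Q$ corresponds to $Y$. Expanding the power gives $N^p\,\E|Y^\dag v|^{2p}\le\Sigma(Z)$, where $Z=\{\bx:\E\,\imath^{S(\bx)}\ne0\}$.

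(a) Averaging over $b$ shows that each bit vector of a tuple in $Z$ has even weight. Averaging over the off-diagonal entries of $P$ shows that the bit vectors are pairwise orthogonal. Hence $Z\subseteq Z_0$.

(b) Averaging over $b$ forces $\sum_jx_j=0$. For such a tuple, \eqref{eq:polar} gives $\sum_jQ(x_j)=2\sum_{j<l}B(x_j,x_l)$ modulo $4$. Also $2Q(x)=2B(x,x)$, and $\sum_{j\ne l}x_jx_l^{2^t}=\sum_jx_j^{2^t+1}$. It follows that $S(\bx)=2\Tr\big[\sum_{t=0}^ra_tf_t(\bx)\big]$, where
\[
f_0=\sum_{j<l}x_jx_l+\sum_{j>p}x_j^2,\qquad f_t=\sum_jx_j^{2^t+1}\quad(1\le t\le r).
\]
Thus $Z\subseteq F^{2p}$ is the common zero set of the $p$ polynomials $\sum_jx_j,f_0,\dots,f_r$.

Write $\bx^{[t]}=(x_j^{2^t})_j$. At a point of $Z$ the gradients of these polynomials are
\begin{equation}\label{eq:grad}
\mathbf 1,\ \bx^{[0]},\ \bx^{[1]},\ \dots,\ \bx^{[r]} .
\end{equation}
They span a self-orthogonal code $U$ over $F$. Indeed $\mathbf1\cdot\mathbf1=0$, the products $\mathbf1\cdot\bx^{[t]}$ and $\bx^{[t]}\cdot\bx^{[t]}$ are powers of $\sum_jx_j$, and $\bx^{[t]}\cdot\bx^{[u]}=f_{u-t}(\bx)^{2^t}$ for $t<u$. There are two cases.

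\textbf{Case 1:} The vectors \eqref{eq:grad} are independent. Then $U$ is self-dual. By Lemma~\ref{lem:info}(b) there is a set $J$ of $p$ positions such that the Jacobian minors on $J$ and on $J^c$ are both nonzero. Let $Z_J$ be the set of points of $Z$ with this property. Once the coordinates in $J$ are fixed, the other coordinates of a point of $Z_J$ form a nonsingular solution of $p$ equations in $p$ unknowns. By (F3) there are at most $\prod_{t=0}^r(2^t+1)\le A_p$ such solutions. The same holds with $J$ and $J^c$ exchanged, so $\Sigma(Z_J)\le A_p$.

\textbf{Case 2:} The vectors \eqref{eq:grad} are dependent. Then some $\bx^{[t]}$ lies in the span $U'$ of its predecessors in \eqref{eq:grad}. The space $U'$ contains $\bx$, and coordinatewise squaring maps $U'$ onto itself. Its reduced echelon basis is unique, hence fixed by squaring, hence binary. This basis spans a binary self-orthogonal code that contains every bit vector of $\bx$. So $\bx\in Z_0$.

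Adding the two cases gives $\Sigma(Z)\le\big(\binom{2p}{p}+1\big)A_p\le4^pA_p$.
\end{IEEEproof}

\begin{remark}
Let $p=r+2$. Since $|\DG|=N^p$, part (b) is also a list size bound: at most $4^pA_p\theta^{-(2r+4)}$ frame vectors satisfy $|\varphi^\dag v|\ge\theta$, whatever the length. If $d$ divides $m$ and $\theta^2=2^d/N$, the count $D=2^{pd}$ in Theorem~\ref{thm:DGupper}(b) produces a list of size at least $\theta^{-(2r+4)}$. No moment of $\sqrt N|Y^\dag v|$ of order above $2r+4$ is bounded uniformly in $m$ and $v$, as one sees by taking $v\in\DG$.
\end{remark}

\section{Matrices That Meet the Limits}
\label{sec:constr}

\subsection{Random Selection of Columns}
The number of moments we use grows with $\rho$, so we need a selection principle whose constants do not depend on that number. The following is proved in the Appendix.

\begin{prop}\label{prop:select}
For every $\delta\in(0,1)$ there is $\epsilon\in(0,1)$ with the following property. Let $Y$ be uniform on a finite set $\D$ of unit vectors, let $k$ be a power of two, and let $3k\le n\le|\D|$. Put
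\[
\mu=k^{-1/3},\qquad \nu^2=\frac{\epsilon}{k\ln^4(n/k)},\qquad
w(\psi,\varphi)=\begin{cases}|\psi^\dag\varphi|^2&\text{if }\nu<|\psi^\dag\varphi|\le\mu,\\0&\text{otherwise.}\end{cases}
\]
Call an ordered pair of distinct vectors $\varphi,\varphi'\in\D$ \emph{admissible} if $|\varphi^\dag\varphi'|\le\mu$ and $n\,\E[w(Y,\varphi)w(Y,\varphi')]\le\nu^2$. Assume:
\begin{itemize}
\item[(C1)] $\ln n\le\epsilon k^{1/20}$.
\item[(C2)] $n\Pr[|Y^\dag v|>\theta]\le\epsilon/(k\theta^4)$ whenever $\|v\|\le1$ and $\theta\ge\sqrt{\epsilon/k}$.
\item[(C3)] At most $\epsilon|\D|^2/n^2$ ordered pairs of distinct vectors are inadmissible.
\end{itemize}
Keep each element of $\D$ independently with probability $n/|\D|$. With probability at least $1/2$, the resulting matrix has at least $n/2$ columns and satisfies $\delta_k\le\delta$.
\end{prop}

We take $n=2\rho N$ and discard surplus columns, which cannot increase $\delta_k$. Suppose that $p\ge2$ and that $\E|Y^\dag v|^{2p}\le M_pN^{-p}$ for all unit $v$. By Markov's inequality and the bound $\theta^{-2p}\le\theta^{-4}(k/\epsilon)^{p-2}$, condition (C2) holds provided that
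\begin{equation}\label{eq:C2}
2\rho M_p\Big(\frac{k}{\epsilon N}\Big)^{p-1}\le1 .
\end{equation}
In both applications we first choose a small constant $c$ and then assume that $m$ is large. Bounded values of $m$ are absorbed into the final constant, since $K_\delta\ge1$.

\subsection{Submatrices of Delsarte-Goethals Frames}

\begin{theorem}\label{thm:DGlower}
For each $r\ge0$ and $\delta\in(0,1)$ there is $c_{r,\delta}>0$ such that, for all odd $m\ge2r+1$ and $2\le\rho\le N^{r+1}$,
\[
K_\delta(\DG,\rho)\ge c_{r,\delta}\,N\rho^{-1/(r+1)} .
\]
\end{theorem}
\begin{IEEEproof}
If $\rho\ge N^{(r+1)/2}$, use \eqref{eq:gersh}. Otherwise let $k$ be the largest power of two not exceeding $cN\rho^{-1/(r+1)}$. Then $k\ge c\sqrt N/2$, so (C1) and $3k\le n\le|\DG|$ hold for large $m$.

Take $p=r+2$ and $M_p=4^pA_p$ from Theorem~\ref{thm:moments}(b). The left side of \eqref{eq:C2} is at most $2M_p(c/\epsilon)^{r+1}$, so (C2) holds for small $c$.

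Put $u=N/k$. Then $u\ge1/c$ and $n/k=2\rho u\le2u^{r+2}$. For small $c$ it follows that $N\nu^2\ge\epsilon u/\ln^4(2u^{r+2})\ge4^r$. Distinct frame vectors therefore have inner product at most $\nu\le\mu$ in modulus. Hence $w$ vanishes identically and every pair is admissible.
\end{IEEEproof}

By Theorem~\ref{thm:DGupper}(b), this bound is sharp up to the constant whenever $\rho=2^{(r+1)d+1}$ for a proper divisor $d$ of $m$. Taking $m=3d\to\infty$ shows that the exponent $1/(r+1)$ cannot be reduced.

\subsection{Optimal Reed Muller Matrices}
The set $\RM$ is not incoherent. In place of coherence we show that a random column is unlikely to correlate strongly with two given columns at once.

\begin{lemma}\label{lem:kernels}
Let $P$ be a uniformly random binary symmetric $m\times m$ matrix, and let $P_1,P_2$ be fixed symmetric matrices. Put $V_i=\ker(P+P_i)$ and $z=\dim\ker(P_1+P_2)$. For positive integers $g$ and $j$,
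\begin{align*}
\Pr[\dim V_1\ge g]&\le4\cdot2^{-g^2/2},\\
\Pr[\dim V_1\ge j+g\text{ and }\dim V_2\ge j+g]&\le4\cdot2^{-j(m-z)}+16\cdot2^{-g^2}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
The map $x\mapsto xP$ agrees with a prescribed map on a given $g$-dimensional subspace with probability at most $2^{-gm+g(g-1)/2}$, because after a change of basis this prescribes $g$ rows of $P$. Together with (F5), this proves the first bound.

Let $V=\ker(P_1+P_2)$, and note that $V_1\cap V=V_1\cap V_2$. The same union bound, taken over subspaces of $V$, gives $\Pr[\dim(V_1\cap V_2)\ge j]\le4\cdot2^{-j(m-z)}$.

Suppose now that $\dim(V_1\cap V_2)<j$ and that both kernels have dimension at least $j+g$. Choose $g$-dimensional subspaces $U_i\subseteq V_i$ that meet $V_1\cap V_2$ trivially. Then $U_1\cap V=U_1\cap U_2=\{0\}$. For $x\in U_1$ and $y\in U_2$ we have $xP_1y^\top=xPy^\top=xP_2y^\top$. So $U_2$ is orthogonal to the $g$-dimensional space $U_1(P_1+P_2)$.

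By (F5), at most $16\cdot2^{g(m-g)+g(m-2g)}$ pairs $(U_1,U_2)$ satisfy these intersection and orthogonality conditions, which do not involve $P$. Each pair prescribes $P$ on a subspace of dimension $2g$, an event of probability at most $2^{-2gm+g(2g-1)}$. The product of these two quantities is at most $16\cdot2^{-g^2}$.
\end{IEEEproof}

\begin{theorem}\label{thm:main}
For each $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all $m$ and $2\le\rho\le2^{m^2/50}$,
\[
c_\delta\,N\,2^{-\sqrt{2\log_2\rho}}\ \le\ K_\delta(\RM,\rho)\ <\ 8\,N\,2^{-\sqrt{2\log_2\rho}} .
\]
\end{theorem}
\begin{IEEEproof}
The upper bound is Theorem~\ref{thm:RMupper}. For the lower bound, let $k$ be the largest power of two not exceeding $cN2^{-\sigma}$. Since $\sigma\le m/5$, we have $k\ge cN^{4/5}/2$. Thus (C1) and $3k\le n\le|\RM|$ hold for large $m$.

For (C2), use Theorem~\ref{thm:moments}(a) with $p=\lceil\sigma\rceil+1$. We have $\rho\le2^{\sigma(p-1)/2}$ and $A_p\le3\cdot2^{(\sigma+2)(p-1)/2}$. The left side of \eqref{eq:C2} is therefore at most $6(2c/\epsilon)^{p-1}$, which is at most $1$ when $c\le\epsilon/12$.

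For (C3), consider $\varphi=\varphi_{P_1,b_1}$ and $\varphi'=\varphi_{P_2,b_2}$. By Lemma~\ref{lem:kernels}, the fraction of pairs with $\dim\ker(P_1+P_2)>m/3$ is at most $4\cdot2^{-m^2/18}$. This is below $\epsilon/n^2$ for large $m$, since $n^2\le4N^22^{m^2/25}$. We show that every other pair is admissible. First, \eqref{eq:ip} gives $|\varphi^\dag\varphi'|\le N^{-1/3}\le\mu$.

Put $u=N/k\ge2^\sigma/c$. For small $c$ we have $\ln(n/k)=\ln(2\rho u)\le(\log_2u)^2$, and so
\begin{equation}\label{eq:nu}
N\nu^2\ge\frac{\epsilon u}{(\log_2u)^8}\ge4u^{0.95}.
\end{equation}
Let $j=\lceil\sigma/5\rceil$ and $g=\lceil3\sigma/4\rceil$, so that $N\nu^2\ge2^{j+g}$. Write $Y=\varphi_{P,b}$. If $w(Y,\varphi)w(Y,\varphi')\ne0$, then by \eqref{eq:ip} both $P+P_1$ and $P+P_2$ have kernels of dimension at least $j+g$. By Lemma~\ref{lem:kernels} and $m\ge5\sigma$, this has probability at most
\[
4\cdot2^{-2\sigma^2/3}+16\cdot2^{-9\sigma^2/16}\le20\rho^{-9/8}.
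\]
H\"older's inequality with exponents $9/8,18,18$ and Theorem~\ref{thm:moments}(a) with $p=18$ now give
\[
n\,\E[w(Y,\varphi)w(Y,\varphi')]\le2\rho N\,(20\rho^{-9/8})^{8/9}A_{18}^{1/9}N^{-2}\le40A_{18}^{1/9}/N .
\]
By \eqref{eq:nu} this is at most $\nu^2$ for small $c$. Proposition~\ref{prop:select} completes the proof.
\end{IEEEproof}

\begin{remark}
In this construction the expected number of pairs of columns that share a matrix $P$ is at most $n^22^{-m(m+1)/2}$, which tends to zero. For large $m$ the optimal order is therefore attained with no two columns sharing $P$. This is the property for which sieves were introduced in \cite{CJ}.
\end{remark}

\section{Conclusion}
For a fixed isometry constant and $2\le\rho\le2^{m^2/50}$, the best second order Reed Muller matrices need $\Theta(2^{\sqrt{2\log_2\rho}})$ measurements per unit of sparsity to satisfy the RIP, whereas Gaussian matrices need $\Theta(\log\rho)$. Agreement of columns on a small subspace accounts for the whole loss. Within a DG frame with $r$ fixed, the loss lies between constant multiples of $\rho^{1/(2^{r+1}+r)}$ and $\rho^{1/(r+1)}$, and subfields force the larger value at suitable redundancies. We have not determined the exponent for prime $m$, nor the exact order of the explicit DG sieves.

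\appendices
\section{Proof of Proposition~\ref{prop:select}}

Decoupling and recursion on the sparsity are used as in \cite{GLPT,Tik}. Sparsifying the signal before taking a union bound is the idea of \cite{Tik}, and we carry it out with Maurey's empirical method \cite{Pis}. Separate treatment of large and small Gram entries also appears in \cite{Tik,KM}. We apply the tail bound (C2) to the signal itself and not to its sparse approximation. Admissibility controls the difference between the two.

Put $\eta=\delta/1000$ and $L=\ln(n/k)>1$. The constant $\epsilon$ is taken sufficiently small in terms of $\eta$. Condition (C1) gives $k\ge\epsilon^{-20}$, so $k$ is as large as we wish. It also gives $\mu^4\ln n\le\nu^2$.

Let $\Omega$ be the selected set and $\Phi$ the matrix with these columns. Put $\pi=n/|\D|$, and give $\psi\in\D$ the weight $\omega(\psi)=\pi+\mathbf 1_\Omega(\psi)$. Let $G$ be the event that $n/2\le|\Omega|\le2n$ and that all distinct $\varphi,\varphi'\in\Omega$ satisfy
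\begin{equation}\label{eq:G}
|\varphi^\dag\varphi'|\le\mu,\qquad\sum_{\psi\in\D}\omega(\psi)\,w(\psi,\varphi)\,w(\psi,\varphi')\le6\nu^2 .
\end{equation}

\begin{lemma}
$\Pr[G]\ge0.9$.
\end{lemma}
\begin{IEEEproof}
The size condition fails with probability at most $4/n$ by Chebyshev's inequality. By (C3), $\Omega$ contains an inadmissible pair with probability at most $\epsilon$.

For an admissible pair, the term $\pi$ of the weight contributes at most $\nu^2$ to the sum in \eqref{eq:G}. The term $\mathbf 1_\Omega$ contributes a sum of independent $[0,\mu^4]$-valued variables, and this sum has mean at most $\nu^2$. By (F1) it exceeds $2\nu^2+3\mu^4\ln n\le5\nu^2$ with probability at most $n^{-3}$. It does not depend on whether $\varphi$ and $\varphi'$ are selected, because $w(\psi,\psi)=0$. A union bound over admissible pairs therefore costs at most $|\D|^2\pi^2n^{-3}=1/n$.
\end{IEEEproof}

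A \emph{scale} is a number $a=2^{-j}k\ge k^{1/4}$, where $j\ge0$ is an integer. At this scale put
\[
\eta_j=\frac{\eta}{(j+1)^2},\qquad h=\eta_j^2a,\qquad\theta=\frac{\eta_j}{\sqrt a}.
\]

\begin{lemma}\label{lem:few}
Fix a partition $\D=\mathcal A\cup\mathcal B$. Outside an event of probability at most $k^{-2}$, the event $G$ implies the following at every scale. If $\alpha$ is $a$-sparse and supported on $\Omega\cap\mathcal A$, with $\|\alpha\|\le1$ and $\|\Phi\alpha\|\le1$, then at most $h$ vectors $\psi\in\Omega\cap\mathcal B$ satisfy $|\psi^\dag\Phi\alpha|>3\theta$. The same holds with $\mathcal A$ and $\mathcal B$ exchanged.
\end{lemma}
\begin{IEEEproof}
Fix a scale, and put $\lambda=\ln(n/h)$ and $\ell=\lfloor h/(20\lambda)\rfloor$. For small $\epsilon$,
\begin{equation}\label{eq:sizes}
h\ge k^{1/5},\qquad4\le\lambda\le k^{1/20},\qquad\lambda\le C_\eta(j+1)L,\qquad\ell\ge\frac{h}{40\lambda},
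\end{equation}
where $C_\eta$ depends only on $\eta$. Let $\mathcal B'$ be the set of $\psi\in\mathcal B$ such that $|\psi^\dag\varphi|\le\mu$ for all $\varphi\in\Omega\cap\mathcal A$. On $G$ we have $\Omega\cap\mathcal B\subseteq\mathcal B'$.

\emph{Step 1: A union bound.} Condition on $\Omega\cap\mathcal A$. We may assume that it has at most $2n$ elements, since otherwise $G$ fails. Let $\mathcal V$ be the set of averages of $\ell$ vectors, each of which is $0$ or has the form $\sqrt{2a}\,\zeta\varphi$ with $\zeta\in\{\pm1,\pm\imath\}$ and $\varphi\in\Omega\cap\mathcal A$. Then
\[
|\mathcal V|\le\binom{8n+\ell}{\ell}\le\Big(\frac{25n}{\ell}\Big)^{\ell}\le\exp\Big(\frac{h}{20\lambda}\big(\lambda+\ln(500\lambda)\big)\Big)\le e^{h/4}.
\]
For $v'\in\mathcal V$ put $T(v')=\{\psi\in\mathcal B':|\psi^\dag v'|>2\theta\}$. These sets do not depend on $\Omega\cap\mathcal B$. By (F1), except with probability $e^{h/4}e^{-0.42h}\le e^{-h/6}$, every $v'\in\mathcal V$ satisfies
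\begin{equation}\label{eq:container}
\pi|T(v')|\le h/25\quad\Longrightarrow\quad|T(v')\cap\Omega|\le h/2 .
\end{equation}
Summed over all scales and both orders of the partition, the exceptional probability is at most $k^{-2}$. From now on assume $G$ and \eqref{eq:container}.

\emph{Step 2: Approximating the signal.} Let $\alpha$ be as in the statement and put $v=\Phi\alpha$. We find $v'\in\mathcal V$ for which
\begin{equation}\label{eq:approx}
E=\{\psi\in\mathcal B':|\psi^\dag(v-v')|>\theta\}\quad\text{has}\quad\omega(E)\le h/50 .
\end{equation}
By splitting into real and imaginary parts, write $\alpha_\varphi=\sum_\zeta c_{\varphi,\zeta}\,\zeta$ with $c_{\varphi,\zeta}\ge0$ and $\sum_\zeta c_{\varphi,\zeta}\le\sqrt2|\alpha_\varphi|$. Put $q_\varphi=\sum_\zeta c_{\varphi,\zeta}/\sqrt{2a}$. Then $\sum q_\varphi\le1$ and $\sum q_\varphi^2\le1/a$. Let $X$ equal $\sqrt{2a}\,\zeta\varphi$ with probability $c_{\varphi,\zeta}/\sqrt{2a}$, and $0$ with the remaining probability. Then $\E X=v$. Let $v'$ be the average of $\ell$ independent copies of $X$.

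For $\psi\in\mathcal B'$ we have $|\psi^\dag X|\le\sqrt{2a}\,\mu$ and $\E|\psi^\dag X|^2=2aV(\psi)$, where
\[
V(\psi)=\sum_\varphi q_\varphi|\psi^\dag\varphi|^2\le\nu^2+\sum_\varphi q_\varphi w(\psi,\varphi)\le\nu^2+\frac{\mu^2}{\sqrt a}+\sqrt{R(\psi)}
\]
and $R(\psi)=\sum_{\varphi\ne\varphi'}q_\varphi q_{\varphi'}w(\psi,\varphi)w(\psi,\varphi')$. By \eqref{eq:G}, $\sum_\psi\omega(\psi)R(\psi)\le6\nu^2$. Hence $R(\psi)\le600\nu^2/h$ outside a set of weight at most $h/100$.

Note that $\sqrt a\,\nu=\sqrt\epsilon\,2^{-j/2}L^{-2}\le1$. So every $\psi\in\mathcal B'$ outside that set satisfies
\[
aV(\psi)+\mu\le\frac{26\sqrt\epsilon\,2^{-j/2}}{\eta_jL^2}+2k^{-1/6}\le\frac{\eta_j^4}{960\lambda^2}.
\]
To check the last inequality, multiply by $\lambda^2\eta_j^{-4}$ and use \eqref{eq:sizes}. The two terms become $O_\eta\big(\sqrt\epsilon\,(j+1)^{12}2^{-j/2}\big)$ and $O_\eta\big(k^{-1/15}\ln^8k\big)$. Both tend to zero with $\epsilon$, uniformly in $j$.

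For such $\psi$, apply (F2) to the real and imaginary parts with $t=\theta/\sqrt2$. Since $\ell\theta^2\ge\eta_j^4/(40\lambda)$,
\[
\Pr[\psi\in E]\le4\exp\Big(-\frac{\ell\theta^2}{8(aV(\psi)+\mu)}\Big)\le4e^{-3\lambda}\le4e^{-8}\,\frac hn .
\]
The total weight is at most $3n$. So the expectation of $\omega(E)$ is at most $h/100+12e^{-8}h\le h/50$, and some $v'$ satisfies \eqref{eq:approx}.

\emph{Step 3: Counting.} For small $\epsilon$ we have $\theta^2=2^j\eta_j^2/k\ge\epsilon/k$, and (C2) gives
\[
n\Pr[|Y^\dag v|>\theta]\le\epsilon2^{-j}\eta_j^{-6}h\le h/50 .
\]
Every $\psi\in T(v')$ lies in $E$ or satisfies $|\psi^\dag v|>\theta$. Hence $\pi|T(v')|\le h/25$, and \eqref{eq:container} applies. Every $\psi\in\Omega\cap\mathcal B$ with $|\psi^\dag v|>3\theta$ lies in $T(v')\cup E$. There are at most $h/2+h/50\le h$ such vectors.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:select}]
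For a fixed partition, let $\Delta(a)$ be the maximum of $|(\Phi\beta)^\dag\Phi\alpha|$ over $a$-sparse vectors $\alpha,\beta$ of norm at most $1$, supported on $\Omega\cap\mathcal A$ and $\Omega\cap\mathcal B$ respectively. Always $\Delta(k)\le k$. Write $\delta_k=\delta_k(\Phi)$ and $\tau=\sqrt{1+\delta_k}$. Assume $G$ and the conclusion of Lemma~\ref{lem:few}.

At scale $a$, write $\alpha=\alpha'+\alpha''$ and $\beta=\beta'+\beta''$, where $\alpha'$ and $\beta'$ hold the $a/2$ entries of largest modulus. Then
\[
(\Phi\beta)^\dag\Phi\alpha=(\Phi\beta')^\dag\Phi\alpha'+(\Phi\beta'')^\dag\Phi\alpha+(\Phi\beta')^\dag\Phi\alpha'' .
\]
The first term is at most $\Delta(a/2)$ in modulus. For the second, apply Lemma~\ref{lem:few} to $\alpha/\tau$. The entries of $\beta''$ are at most $\sqrt{2/a}$ in modulus. Its part on the at most $h$ exceptional positions thus has norm at most $\sqrt2\,\eta_j$, and contributes at most $2\eta_j\Delta(k)$. The other positions contribute at most $3\tau\theta\sqrt a=3\tau\eta_j$. The third term is bounded in the same way. Therefore
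\[
\Delta(a)\le\Delta(a/2)+2\eta_j\big(3\tau+2\Delta(k)\big).
\]
For $a<k^{1/4}$, \eqref{eq:G} gives $\Delta(a)\le a\mu\le k^{-1/12}\le\eta$. Since $\sum_j\eta_j\le2\eta$, we obtain $\Delta(k)\le\eta+12\eta\tau+8\eta\Delta(k)$. Hence
\[
\Delta(k)\le14\eta(1+\delta_k).
\]

Now choose the partition uniformly at random, independently of $\Omega$. Each ordered pair of distinct columns lies in $\mathcal B\times\mathcal A$ with probability $1/4$. The Hermitian matrix $\Phi^\dag\Phi-\mathrm I$ has zero diagonal, so $\delta_k$ is at most four times the average of $\Delta(k)$ over partitions. The event $G$ does not depend on the partition, and so
\[
\E[\delta_k\mathbf 1_G]\le56\eta\big(1+\E[\delta_k\mathbf 1_G]\big)+4k\cdot k^{-2}.
\]
For large $k$ this gives $\E[\delta_k\mathbf 1_G]\le\delta/10$. By Markov's inequality, the probability that $G$ holds and $\delta_k\le\delta$ is at least $0.9-0.1>1/2$.
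\end{IEEEproof}

\end{document}
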